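\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nys}{Nystr\"{o}m}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Matrix Coherence and Exact \nys\ Recovery:\\ A Proof from One Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \nys\ method approximates a positive semidefinite matrix from a sample of
its columns. Talwalkar and Rostamizadeh showed that a matrix of rank $r$ and
coherence $\mu$ is recovered exactly, with probability at least $1-\delta$,
from $O(r\mu^2\log(r/\delta))$ uniformly sampled columns. We prove this theorem
in a few lines, with leading constant one. We attach a fixed contraction to
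each column and multiply the contractions of the sampled columns. The expected
squared norm of the product can be computed exactly, and if recovery fails, the
product fixes a unit vector. Markov's inequality finishes the proof. No matrix
concentration inequality is used, and there is no need to follow the span of
the sample as it grows.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Kernel methods work with an $n\times n$ matrix $G$ that is often too large to
form. The \nys\ method \citep{WS} reads $l\ll n$ of its columns and builds a
low-rank approximation from them. Low rank alone does not make this work: if
$G$ has a single nonzero entry, a small uniform sample will almost always miss
it. \citet{TR} identified coherence as the quantity that rules out such
examples. Their main theorem says that a matrix of rank $r$ and coherence $\mu$
is recovered exactly, with probability at least $1-\delta$, from
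$O(r\mu^2\log(1/\delta))$ columns when $r=O(1/\delta)$.

The theorem has an algebraic part and a probabilistic part. The algebraic part,
due to \citet{KMT}, reduces exact recovery to the event that the sampled rows
of the $n\times r$ eigenvector matrix span $\Rset^r$. The difficulty lies in
showing that this event is likely, and earlier proofs do so in two ways.

The first way is to bound the smallest singular value of the sampled rows.
\citet{TR} invoke a theorem of \citet{CR}, which rests on a lemma of
\citet{Rudelson} and on Talagrand's concentration inequality. \citet{Gittens}
uses a matrix Chernoff bound instead, and also treats matrices of full rank;
see \citet{MTJ} and \citet{IW} for related results. Matrix Chernoff bounds in
turn depend on a trace inequality such as Lieb's concavity theorem
\citep{Tropp}.

The second way is to follow the span of the sample one draw at a time. This is
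the simplest earlier approach that we know. \citet[Sections 3 and 18.2]{Hariri}
uses it for recovery from sampled rows and columns, and in the latter section
couples the number of missing dimensions with a coupon collector process. Such
an argument needs an estimate of how many rows lie outside an arbitrary
subspace, followed by an analysis of the resulting random process.

In this work we replace both approaches by the computation of one expectation.
The idea comes from the randomized Kaczmarz method, for which \citet{SV} proved
that a product of independent random projections shrinks every vector
geometrically in mean square. Our computation is a damped version of theirs,
suited to uniform sampling. Our contribution is to use the product as a
certificate of spanning: it cannot shrink a vector that is orthogonal to the
whole sample. We are not aware of an earlier proof of the theorem along these
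lines. We claim no novelty for the sample bound itself, which both the matrix
Chernoff bound and the span argument also give with constant one.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:bounds} contains the
whole proof, which uses none of the results cited above.
Section~\ref{sec:example} works out an example in which the bound on the
failure probability is nearly attained.

\section{Preliminaries}
\label{sec:prelim}
Throughout, $G\in\Rset^{n\times n}$ is symmetric positive semidefinite (SPSD)
of rank $r\ge1$. Write $G=V_r\Sigma_rV_r^\top$, where
$V_r\in\Rset^{n\times r}$ has orthonormal columns and $\Sigma_r$ is diagonal
with positive diagonal entries. Let $v_1,\dots,v_n\in\Rset^r$ be the rows of
$V_r$, regarded as column vectors, so that
\begin{equation}
\label{eq:frame}
\sum_{i=1}^n v_iv_i^\top=V_r^\top V_r=I.
\end{equation}
The Euclidean and Frobenius norms are written $\norm{\cdot}$ and
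$\norm{\cdot}_F$, and logarithms are natural.

\subsection{\nys\ method}
Draw indices $i_1,\dots,i_l$ independently and uniformly from $\{1,\dots,n\}$.
Let $C\in\Rset^{n\times l}$ consist of the corresponding columns of $G$, and
let $W=(G_{i_si_t})_{s,t\le l}$. The rank-$k$ \nys\ approximation is
\[
\widetilde G_k=CW_k^+C^\top,
\]
where $W_k$ is a best approximation to $W$ of rank at most $k$ and $W_k^+$ is
its pseudo-inverse. Exact recovery is impossible for $k<r$, so we take
$k\ge r$, as do \citet{TR}. Then $W_k=W$, because $\rank(W)\le r$.

\subsection{Coherence}
We use the same notion of coherence as \citet{TR}.
\begin{definition}[Coherence]
The coherence of $V_r$ is
$\mu=\mu(V_r)=\sqrt n\,\max_{i,j}|(V_r)_{ij}|$.
\end{definition}
Each row has $r$ entries, so
\begin{equation}
\label{eq:beta}
\norm{v_i}^2\le\beta\quad\text{for all }i,
\qquad\text{where }\beta=r\mu^2/n.
\end{equation}
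Coherence enters the proof only through this inequality.

\section{Low-rank, low-coherence recovery}
\label{sec:bounds}

\subsection{\nys\ method bound}
We begin with the known algebraic condition for exact recovery, stated in terms
of the rows $v_i$.

\begin{theorem}[\citealp{KMT}]
\label{thm:exact}
If $v_{i_1},\dots,v_{i_l}$ span $\Rset^r$ and $k\ge r$, then
$\widetilde G_k=G$.
\end{theorem}
\begin{proof}
Let $X=\Sigma_r^{1/2}V_r^\top$, and let
$X_1=\Sigma_r^{1/2}[v_{i_1}\ \cdots\ v_{i_l}]$ consist of its sampled columns.
Then $G=X^\top X$, $C=X^\top X_1$ and $W=X_1^\top X_1$. The identity $WW^+W=W$
reads $X_1^\top(X_1W^+X_1^\top)X_1=X_1^\top X_1$. By hypothesis $X_1$ has a
right inverse, so $X_1W^+X_1^\top=I$. Hence
$\widetilde G_k=X^\top(X_1W^+X_1^\top)X=G$.
\end{proof}

\subsubsection*{Probability of a spanning sample}
The next statement takes the place of the concentration theorem in the original
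proof.

\begin{theorem}
\label{thm:span}
Let $v_1,\dots,v_n\in\Rset^r$ satisfy $\sum_iv_iv_i^\top=I$ and
$\norm{v_i}^2\le\beta$ for all $i$, and put $\rho=1-1/(n\beta)$. For
independent uniform indices $i_1,\dots,i_l$,
\[
\Pr\big[v_{i_1},\dots,v_{i_l}\text{ do not span }\Rset^r\big]\le r\rho^l.
\]
\end{theorem}
\begin{proof}
Since $\norm{v_i}^2\le\beta$, the matrix $I-v_iv_i^\top/\beta$ is SPSD. Its SPSD
square root $A_i$ fixes every vector orthogonal to $v_i$, and for a uniform
index $i$,
\[
\E[A_i^2]=I-\frac1{n\beta}\sum_{j=1}^nv_jv_j^\top=\rho I.
\]
Let $M=A_{i_l}\cdots A_{i_1}$. Averaging over the independent indices from the
middle outward gives
\begin{equation}
\label{eq:identity}
\E[M^\top M]
=\E\big[A_{i_1}\cdots A_{i_{l-1}}A_{i_l}^2A_{i_{l-1}}\cdots A_{i_1}\big]
=\rho^lI.
\end{equation}
If the sampled vectors do not span $\Rset^r$, some unit vector $z$ is orthogonal
to all of them. Then $Mz=z$, so $\norm{M}_F^2\ge1$. By Markov's inequality, this
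has probability at most $\E\norm{M}_F^2=\tr(\rho^lI)=r\rho^l$.
\end{proof}

\subsubsection*{Sampling bound}
We now obtain Theorem 3 of \citet{TR}, with explicit constants and without any
relation between $r$ and $\delta$.

\begin{theorem}
\label{thm:main}
Let $G\in\Rset^{n\times n}$ be SPSD of rank $r\ge1$, let $k\ge r$, and let
$0<\delta<1$. If
\[
l\ge r\mu^2(V_r)\log(r/\delta)
\]
columns are sampled uniformly at random, then $\widetilde G_k=G$ with
probability at least $1-\delta$.
\end{theorem}
\begin{proof}
By \eqref{eq:frame} and \eqref{eq:beta}, Theorem~\ref{thm:span} applies with
$n\beta=r\mu^2$. Together with Theorem~\ref{thm:exact}, it gives
\begin{equation}
\label{eq:failure}
\Pr[\widetilde G_k\ne G]\le r\Big(1-\frac1{r\mu^2}\Big)^l
\le re^{-l/(r\mu^2)},
\end{equation}
and the right side is at most $\delta$.
\end{proof}

If $r\le c/\delta$ for a constant $c$, then
$\log(r/\delta)\le2\log(1/\delta)+\log c$, which gives the sample size
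$O(r\mu^2\log(1/\delta))$ stated by \citet{TR}. Their underlying condition
$l\ge r\mu^2\max(C_1\log r,\,C_2\log(3/\delta))$ is also covered, with
$C_1=C_2=2$.

Two variants found in later work follow at once. First, we may take
$\beta=\max_i\norm{v_i}^2$. This replaces $\mu^2$ by the coherence
$\mu_0=(n/r)\max_i\norm{v_i}^2\le\mu^2$ used by \citet{Gittens}. Second, the
theorem holds for $l\le n$ columns sampled without replacement. To see this,
continue the independent draws until $l$ distinct indices have appeared. By
symmetry they form a uniform $l$-element subset. This subset contains the first
$l$ draws, so its rows span $\Rset^r$ whenever theirs do.

\subsection{Comparison with the span argument}
In its shortest form, the span argument mentioned in Section~\ref{sec:intro}
has three steps. A trace computation shows that at least $d/\beta$ rows lie
outside any subspace of codimension $d$. This estimate is applied,
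conditionally on the past, to the random span of the first $t$ draws, and
bounds the probability that its codimension drops. Finally, a coupling or a
recursion for the mean codimension turns these transition bounds into a tail
bound.

That argument is already elementary, and our saving over it is smaller than our
saving over the proofs by concentration. The counting estimate and the sequence
of random subspaces both disappear. The matrices $A_1,\dots,A_n$ are fixed
before sampling, so no factor of $M$ depends on an earlier draw. What remains
of the third step is the identity \eqref{eq:identity}, in which the same scalar
is pulled out $l$ times.

\section{An extremal example}
\label{sec:example}
The following instance of the classical coupon collector problem shows what
$\norm{M}_F^2$ measures and how little Markov's inequality loses. It is not
needed for the proof.

Let $r\ge2$ be a power of two, let $H$ be an $r\times r$ Hadamard matrix, and
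let $m\ge1$ and $n\ge rm$ be integers. Form $V_r$ from $m$ copies of each row of
$H/\sqrt{rm}$ and $n-rm$ zero rows. Then $V_r^\top V_r=I$, $r\mu^2=n/m$ and
$\beta=1/m$. Give $\Sigma_r$ distinct positive diagonal entries, so that $G$
determines the columns of $V_r$ up to sign and order.

The nonzero rows fall into $r$ mutually orthogonal types, each drawn with
probability $p=1/(r\mu^2)\le1/2$. For a nonzero row, $A_i$ is the orthogonal
projection onto $v_i^\perp$, and for a zero row it is the identity. Thus $M$
projects onto the span of the types that were never drawn, and
$Z=\norm{M}_F^2$ is the number of these types. Recovery fails whenever
$Z\ge1$, since then $\rank(W)<r$. Put $\lambda=\E Z=r(1-p)^l$. We have
\[
\E[Z(Z-1)]=r(r-1)(1-2p)^l\le\lambda^2,
\]
so the Cauchy--Schwarz inequality and \eqref{eq:failure} give
\[
\frac{\lambda}{1+\lambda}\le\frac{(\E Z)^2}{\E[Z^2]}
\le\Pr[\widetilde G_k\ne G]\le\lambda.
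\]
The first bound in \eqref{eq:failure} is therefore attained up to the factor
$1+\lambda$, which is close to one whenever the bound is small.

\section{Conclusion and future work}
Exact \nys\ recovery of a low-rank, low-coherence matrix follows from the
identity $\E[M^\top M]=\rho^lI$ and Markov's inequality. The proof is short
because it asks only whether the sampled rows span. The error bounds of
\citet{Gittens} for matrices of full rank need more, namely a lower bound of
order $\sqrt{l/n}$ on the smallest singular value of those rows. We have not
proved that estimate, and it would be interesting to derive it from an equally
simple product.

\end{document}
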